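# Dantzig Reducibility and the m-Step Property Are NP-Complete

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Let $X$ and $Y$ be complementary feasible bases of a system of rank $m$,

$$Y\ge 0,\quad X\ge 0,\qquad IY+BX=b. \tag{1}$$

Say that (1) has the *$m$-step property* if $m$ feasible pivots lead from $Y$ to $X$. The Hirsch conjecture, in the form studied by Wollmer [14], asserts that this property always holds.

Dantzig proposed an inductive proof. He conjectured that one of the two bases always admits a pivot whose entering and leaving variables cannot both vanish in a feasible solution. Such a pivot lowers the rank of the problem by one. Wollmer worked out the induction and found a system of rank 6 with no such pivot. He also reported that all his other random examples had one.

The Hirsch conjecture is itself false. Klee and Walkup [10] gave an unbounded counter-example and Santos [13] a bounded one, which Matschke, Santos and Weibel [11] reduced to rank 20. A disproof of the polynomial version has recently been reported (see the account in [5]) and is not used here.

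What remains of Dantzig's plan concerns individual systems. A better rule might find the $m$ pivots whenever they exist. Failing that, it might find a good share of them whenever the induction can be completed by some sequence of choices. This paper rules out both possibilities under standard complexity assumptions.

Take a subset-sum problem with $N$ numbers, at most $k$ of which fit together under the target. Theorem 8 constructs from it, in polynomial time, a bounded nondegenerate system of rank $2N+169$ with the following alternative.

- If the problem has a solution, Dantzig's induction can be carried to the end.
- If it has none, at most $k+21$ consecutive pivots from either basis can each bring in a variable of the other basis and drop one of the original basis.

Thus the $m$-step property is NP-complete, and so is the existence of a nonrevisiting path between two given vertices of a simple polytope. Unless FPT = W[1], no polynomial algorithm can guarantee a number of the $m$ pivots that grows with $m$ at any computable rate, even on systems where the induction can be completed. Under the Exponential Time Hypothesis (ETH), exhaustive search for the first $L$ pivots is optimal up to a constant factor in the exponent. All data are written in binary, and strong NP-hardness is not claimed.

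Hardness results for diameters and distances on polytopes were first obtained for degenerate polytopes [9, 6, 4], and there are related results for circuit walks [3]. For simple polytopes, distance was proved NP-hard by Dorfer [7] and by Black and Steiner [2].

The closest result is Corollary 1.2 of [2]: it is NP-hard to decide whether a distance is at most the Hirsch bound minus two. A product with two copies of the polytope of [11] moves that threshold to the Hirsch bound. However, the two vertices are then not complementary, and no nonrevisiting path joins them whatever the answer. For the $m$-step property, every negative instance must be a counter-example to the Hirsch conjecture, while in a positive instance the obstruction must be avoidable altogether. I know of no earlier hardness result for this property.

The idea of encoding subset sums by cutting a cube at a non-integral threshold is taken from [2]. Lemmas 6 and 7 are in the spirit of the wedge of [10] and the perturbed wedge of [13].

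## II. The Dantzig Reduction

All data are rational. In (1), $B$ is nonsingular, $b>0$ and $B^{-1}b>0$. We write $\mathbf 1$ for a vector of ones and $|z|$ for the sum of the coordinates of $z$. A feasible basis is *nondegenerate* if its basic values are positive, and a system is nondegenerate if all its feasible bases are.

A *pivot* is an exchange of one variable between two feasible bases. A sequence of pivots starting at $Y$ is *direct* if each pivot brings in an $X$ variable and drops a $Y$ variable. Direct sequences from $X$ are defined symmetrically. The $m$-step property says that there is a direct sequence of $m$ pivots.

A system is *$L$-blocked at $Y$* if every direct sequence from $Y$ has at most $L$ pivots and meets only nondegenerate bases. This definition will also be used for auxiliary systems with rectangular $B$.

It is convenient to describe Dantzig's induction without deleting rows. Keep two nondegenerate feasible bases $Y'$ and $X'$, initially $Y$ and $X$, and let $E$ be the set of variables in neither. A *reduction at the $Y$ end* chooses $\alpha\in X'\setminus Y'$ and $\omega\in Y'\setminus X'$ such that

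- **(R1)** $Y'+\alpha-\omega$ is a nondegenerate feasible basis;
- **(R2)** no feasible solution vanishes on all of $E\cup\{\alpha,\omega\}$.

It then replaces $Y'$ by $Y'+\alpha-\omega$. A reduction at the $X$ end is symmetric.

By (R2), the variables common to $X'$ and $Y'$ are positive on the face where $E$ vanishes, so their sign constraints are redundant there. Deleting their rows gives the smaller system of Lemma 3 of [14], and (R1) and (R2) are Dantzig's condition for that system.

The system is *fully reducible* if $m$ successive reductions are possible. The pivots made at each end form a direct sequence, and after $m$ reductions $X'=Y'$. Hence a fully reducible system has the $m$-step property.

**Lemma 1:** Given a system, one can compute in polynomial time an $\epsilon>0$ such that, if each component of the right side is changed by at most $\epsilon$:

(i) every basis that is feasible afterwards was feasible before;

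(ii) every nondegenerate feasible basis remains so.

One can also compute such a change that makes the system nondegenerate. This change preserves full reducibility and the property of being $L$-blocked at either end.

*Proof:* Cramer's rule gives bounds of polynomial length on the entries of all inverse bases and, from below, on the absolute values of all nonzero basic values. This yields $\epsilon$. For nondegeneracy, add $(\theta,\theta^2,\dots)$ with $\theta$ small and of polynomial length, as usual.

Blocking and (R1) are preserved by (i) and (ii). Suppose a feasible solution of the new system vanishes on a set $J$. Then so does a basic feasible solution, and its basis avoids $J$ by nondegeneracy. By (i), a feasible solution of the old system vanishes on $J$. Hence (R2) is preserved. ∎

**Lemma 2:** Let (1) be bounded, and let $C$ be the cone of nonnegative $(X,Y)$ with $Y+BX=\lambda b$ for some real $\lambda$. Then $\lambda>0$ on $C\setminus\{0\}$. Replace the normalization $\lambda=1$ by $\varphi=1$, where $\varphi$ is any linear form positive on $C\setminus\{0\}$. This does not change the feasible bases, their nondegeneracy, or the supports of feasible solutions.

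*Proof:* A nonzero point of $C$ with $\lambda\le0$, plus $-\lambda$ times a feasible solution, would be a direction of unboundedness.

A set of $m$ variables is a feasible basis exactly when the solutions of the homogeneous equations supported on it form a line spanned by a point of $C$. This condition does not involve the normalization. Finally, the feasible solutions of the two systems are positive multiples of one another. ∎

The only geometric result we import is Theorem 1.3 of [11], in polar form. It gives a rational 20-dimensional polytope with 40 facets and two vertices at distance 21, such that each facet contains exactly one of the two vertices. From now on $n=20$.

**Lemma 3:** Given $0<\delta<1$, one can compute in polynomial time an $n\times n$ matrix $D$ with $D\mathbf 1=\mathbf 1$ such that the system

$$Z:\qquad \xi\ge0,\qquad \zeta=\mathbf 1-D\xi\ge0 \tag{2}$$

is bounded, nondegenerate and 18-blocked at the basis $\zeta$, and every vertex other than $\xi=\mathbf 1$ satisfies $|\xi|\le\delta$.

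*Proof:* Each of the two vertices of the cited polytope lies on exactly 20 facets. The polytope is therefore a system (1) without the 20-step property. Make it nondegenerate by Lemma 1, and change units to obtain the form (2). A direct sequence of 19 pivots would end one exchange away from the basis $\xi$, so this fixed system is 18-blocked.

Apply Lemma 2 with $\varphi=\lambda+G|\zeta|$, where $G>0$. Each vertex is divided by $1+G|\zeta|$. The vertex $\xi=\mathbf 1$ stays fixed, and all others satisfy $|\xi|\le\delta$ for a suitable $G=O(1/\delta)$. Rescaling $\zeta$ restores the form (2). ∎

Call a vertex of $Z$ *reached* if it lies on a direct sequence from the origin $\xi=0$. Such a vertex has at most 18 positive $\xi_j$, so it is not adjacent to $\xi=\mathbf 1$. Therefore **every edge of $Z$ at a reached vertex lies in the region $|\xi|\le\delta$.**

## III. Using a Counter-Example to Encode Subset Sums

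Let $a_1,\dots,a_N$ and $T$ be positive integers, and put $A=\sum a_v$. Let $k\le N$ be the largest number of the $a_v$ whose sum is at most $T$. A *solution* is a set of indices whose $a_v$ sum to exactly $T$.

We first define an auxiliary system $S$. Its $X$ variables are $u_1,\dots,u_N$, $t$ and $\xi_1,\dots,\xi_n$. Its $Y$ variables are the complements $\bar u_v=1-u_v$, $\bar t=1-t$, $\bar\xi_j=1-\xi_j$, together with the following 63:

$$\begin{aligned}
g_1&=T+\tfrac12-a\cdot u+A\xi_1-(T+\tfrac12)\xi_n,\\
g_2&=\tfrac12+a\cdot u-Tt-(A-T+\tfrac12)\xi_n,\\
g_3&=\sigma+nt-|\xi|-\sigma\xi_n,\\
s_{ei}&=Mh_e+\zeta_i\qquad(e=1,2,3;\ i=1,\dots,n).
\end{aligned}\tag{3}$$

Here $h_1=g_1+\bar t$, $h_2=g_2$, $h_3=g_3$ and $\zeta=\mathbf 1-D\xi$ are abbreviations, not variables of $S$. The positive constants $\sigma$ and $M$ and the matrix $D$ are chosen below. All 63 variables are positive at the origin and vanish when every $X$ variable equals 1.

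The variables $u$ select a subset. A correct subset allows first $t$ and then $\xi$ to be raised to 1 with all $h_e$ positive. Any other attempt to raise $\xi$ involves setting some $h_e$ to zero. In a direct sequence that $h_e$ stays zero, so the $s_{ei}$ become the constraints of $Z$, and the sequence is trapped.

**Choice of constants.** Regarding $\xi$ as a parameter, let $O(\xi)$ be the subsystem in the variables $u,t,\bar u,\bar t,g_1,g_2$. Let $O'(\xi)$ be the subsystem in $u,\bar u,g_1$.

In $O(0)$ we have $g_1+g_2\ge1$, and neither $g_1$ nor $g_2$ vanishes at a 0–1 point. So each vertex of $O(0)$ is of one of two kinds:

- a 0–1 point with $g_1,g_2>0$;
- a point with exactly one fractional coordinate, at which exactly one of $g_1,g_2$ is zero.

If $g_1=0$, the fractional coordinate is one of the $u_v$. Thus $O(0)$ is nondegenerate, and so likewise is $O'(0)$. At a vertex of either system at most $k$ of the $u_v$ equal 1, so at most $k+1$ of them are positive.

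Take $\epsilon\le\frac14$ satisfying Lemma 1 for both systems, and put $\delta=\epsilon/(A+T+1)$. Let $D$ be given by Lemma 3. Choose $\sigma>0$ smaller than $|\xi|$ at every nonzero vertex of $Z$; in particular $\sigma<\delta$. Choose $M>0$ so that $M/2+\zeta_i>0$ on $[0,1]^n$ for every $i$. All these numbers are computable in polynomial time.

For $\xi\ge0$ with $|\xi|\le\delta$, the following hold.

- **(P1)** $O(\xi)$ and $O'(\xi)$ are nondegenerate and have the same feasible bases as $O(0)$ and $O'(0)$.
- **(P2)** If $(u,t)$ is feasible for $O(\xi)$ and one of $h_1,h_2$ is zero, then the other is positive, and so is $h_3$.
- **(P3)** If $u$ is feasible for $O'(\xi)$, $t\ge0$ and $h_3=0$, then $\bar t$ and $g_2$ are positive, and hence so are $h_1$ and $h_2$.

Property (P1) is Lemma 1. For (P2), we have $g_1+g_2\ge1-(A+1)\delta>0$. Also $h_1=0$ gives $t=1$, while $h_2=0$ gives $Tt\ge\frac14$. In either case $g_3\ge n/(4T)-\delta>0$. For (P3), $g_3=0$ gives $t\le\delta$, and then $g_2\ge\frac12-(T+A+1)\delta>0$.

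**Lemma 4:** Let $V$ be a solution. Starting from the origin, raise the $X$ variables of $S$ to 1, one at a time, in the order

$$u_v\ (v\in V),\quad t,\quad \xi_1,\dots,\xi_{n-1},\quad u_v\ (v\notin V),\quad \xi_n.$$

Then the 63 variables (3) are positive at every 0–1 point met before the last.

*Proof:* While $\xi=0$ we have $a\cdot u\le T$, with equality if $t=1$. Hence $g_1,g_2\ge\frac12$ and $g_3\ge\sigma$. Since $\zeta=\mathbf 1$, also $s_{ei}>0$.

At the later points $t=\xi_1=1$, $\xi_n=0$ and $T\le a\cdot u\le A$. Hence $g_1,g_2,g_3\ge\frac12$, and $s_{ei}\ge M/2+\zeta_i>0$. ∎

**Lemma 5:** If there is no solution, $S$ is $(k+20)$-blocked at $Y$.

*Proof:* Let $\Sigma$ be the simplex $\{\xi\ge0:\ |\xi|+\sigma\xi_n\le\sigma\}$. By the choice of $\sigma$, its nonzero vertices lie in the relative interiors of the edges of $Z$ at the origin. So $\zeta>0$ and $|\xi|\le\delta$ on $\Sigma$.

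Consider points of the following four types.

- **(A)** $\xi=0$, and $(u,t)$ is a vertex of $O(0)$ with $h_1,h_2>0$.
- **(B)** $\xi$ is a reached vertex of $Z$, and $(u,t)$ is a vertex of $O(\xi)$ with $h_e=0$ for $e=1$ or $e=2$.
- **(C)** $g_3=0$, $\xi$ is a nonzero reached vertex of $Z$, and $u$ is a vertex of $O'(\xi)$. Here $t>0$ by the choice of $\sigma$.
- **(D)** $g_3=t=0$, $\xi$ is a nonzero vertex of $\Sigma$, and $u$ is a vertex of $O'(\xi)$.

In types (B) and (C), exactly one $h_e$ is zero, by (P2) and (P3). For that $e$ we have $s_{ei}=\zeta_i$, and the other $s$ variables are positive. In types (A) and (D) all the $s$ variables are positive.

By (P1)–(P3), each listed point is feasible and has exactly $N+1+n$ zero variables, which determine it. So it is a nondegenerate vertex of $S$. It has at most $(k+1)+1+18$ positive $X$ variables. The origin has type (A). It therefore suffices to show that a direct pivot from a listed vertex leads to a listed vertex.

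*Type (A).* We first show that $t=0$. Suppose $t>0$. If $g_1=0$, then $t$ is integral, so $t=1$ and $h_1=0$, a contradiction. Thus $g_1,g_2>0$, and $(u,t)$ is a 0–1 point with $t=1$. Then $T-\frac12<a\cdot u<T+\frac12$, which gives a solution, again a contradiction.

If $u_v$ or $t$ enters, $\xi$ stays zero, and $g_3$ and all $s_{ei}$ stay positive. The pivot is a pivot of $O(0)$ and leads to type (A) or (B).

If $\xi_j$ enters, $t$ stays zero and $\xi$ moves along an edge of $\Sigma$. The basic variables of $O(\xi)$ stay positive by (P1), and all $s_{ei}$ stay positive because $\zeta>0$. So $g_3$ leaves, and the new vertex has type (D).

*Type (B).* The variables making up $h_e$ are nonbasic $Y$ variables, so $h_e$ stays zero when an $X$ variable enters.

If $u_v$ or $t$ enters, $\xi$ stays fixed. By (P2), the pivot is a pivot of $O(\xi)$, and the type remains (B).

If $\xi_j$ enters, $\xi$ moves along an edge of $Z$ at a reached vertex, so $|\xi|\le\delta$ throughout. By (P1) and (P2), the leaving variable is the one that leaves in $Z$, with $s_{ei}$ standing for $\zeta_i$. If the pivot is direct in $S$, it is direct in $Z$. The new vertex of $Z$ is then reached, and the type remains (B).

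*Type (C).* Here $g_3$ stays zero, so $nt=|\xi|-\sigma(1-\xi_n)$.

If $u_v$ enters, $\xi$ and $t$ stay fixed. By (P3), the pivot is a pivot of $O'(\xi)$, and the type remains (C).

If $\xi_j$ enters, $\xi$ moves along an edge of $Z$ with both ends nonzero. On this edge $\sigma<|\xi|\le\delta$, so $t$ stays positive. By (P1) and (P3), the leaving variable is again the one that leaves in $Z$. A direct pivot therefore leads to type (C).

*Type (D).* If $u_v$ enters, the pivot is a pivot of $O'(\xi)$, and the type remains (D).

If $\xi_j$ enters, $\xi$ moves to another nonzero vertex of $\Sigma$. The one basic $\xi$ variable leaves, so the pivot is not direct.

If $t$ enters, $\xi$ moves outward along its coordinate axis. By (P1) and (P3), it stops at the nonzero vertex of $Z$ on that axis. That vertex is reached, so the new type is (C). ∎

The system $S$ has more $Y$ variables than $X$ variables. The next lemma completes it to the form (1).

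**Lemma 6:** One can construct in polynomial time a bounded system $F$ of the form (1), of rank $N+85$ and with $B\mathbf 1=b$, such that:

(a) if there is a solution, $F$ can be fully reduced at the $Y$ end alone, with the last $X$ variable entering last;

(b) if there is none, $F$ is $(k+21)$-blocked at $Y$.

*Proof:* Denote the affine functions (3) by $r_1,\dots,r_{63}$. Take $\epsilon$ from Lemma 1 for $S$, and put $\eta=\epsilon/63$. Add $X$ variables $p_1,\dots,p_{63},p_0$, in this order. Keep the complements $\bar u,\bar t,\bar\xi$, and replace the $r_l$ by the $Y$ variables

$$q_l=r_l+\eta(1-p_l)\quad(1\le l\le63),\qquad q_0=64-p_0-p_1-\dots-p_{63}. \tag{4}$$

There are $N+85$ variables of each kind. The matrix is triangular with positive diagonal, and all $Y$ variables vanish when all $X$ variables equal 1. The vector $p$ lies in a simplex, so $F$ is bounded. On that simplex, (4) changes the right side of $S$ by at most $\epsilon$ in each component.

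(a) Follow the order of Lemma 4 with $p=0$, exchanging each variable for its complement. Since $q_l\ge\eta$ at every stage, (R1) holds. A variable and its complement sum to 1, so (R2) holds.

On the resulting face every $r_l$ vanishes, and $q_l=\eta(1-p_l)$. So $(p_l,q_l)$ gives a reduction for $l=1,\dots,63$ in turn, with $q_0\ge1$ throughout. Finally $p_0+q_0=1$, and $(p_0,q_0)$ gives the last reduction.

(b) We show inductively that every basis on a direct sequence has two parts. One is a basis $\beta$ on a direct sequence of $S$, with $q_l$ in place of $r_l$. The other is a single variable among $q_0,p_0,\dots,p_{63}$. Such a basis is nondegenerate by Lemmas 5 and 1(ii).

If a $p$ variable enters, $p$ moves along an edge of the simplex, and the variables of $\beta$ stay positive. The basic variable of the simplex leaves, so the pivot is direct only if that variable is $q_0$.

If another variable enters, $p$ stays fixed. The pivot is then a pivot of $S$ with perturbed right side, and hence a pivot of $S$ by Lemma 1(i). This proves the claim, and the sequence has at most $(k+20)+1$ pivots. ∎

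Dantzig's induction may work from either end, so the $X$ end must be blocked as well. We do this by joining $F$ to its mirror image.

**Lemma 7:** Let $F$ be a bounded system (1) of rank $m\ge2$ with $B\mathbf 1=b$. One can construct in polynomial time a bounded system $F^*$ of the form (1), of rank $2m-1$, such that:

(a) if $F$ can be fully reduced at the $Y$ end with $x_m$ entering last, then $F^*$ is fully reducible;

(b) if $F$ is $L$-blocked at $Y$ with $L\le m-2$, then $F^*$ is $L$-blocked at both ends.

*Proof:* For a constant $\kappa>0$, consider

$$y+Bx=\lambda b,\qquad y'+Bx'=\lambda' b,\qquad x_m=\kappa|y'|,\qquad x'_m=\kappa|y|. \tag{5}$$

Set $\lambda=1$ and eliminate $\lambda'$, $x_m$ and $x'_m$. The remaining variables are required to be nonnegative and are divided into

$$Y^*=\{y_1,\dots,y_m,\ x'_1,\dots,x'_{m-1}\},\qquad X^*=\{x_1,\dots,x_{m-1},\ y'_1,\dots,y'_m\}.$$

The canonical form with respect to $Y^*$ is given by $x_m=\kappa|y'|$, $y=b-Bx$ and

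$$x'_j=\kappa|y|+(B^{-1}y')_m-(B^{-1}y')_j. \tag{6}$$

When $X^*=0$, all $Y^*$ variables are positive. When $Y^*=0$, the unique solution is $x=\mathbf 1$, $y'=b/(\kappa|b|)$. Thus $F^*$ has the form (1).

Consider a nonnegative solution of (5) with $\lambda\le0$. Lemma 2 for $F$ gives $x=y=0$. Then $y'=0$ and $x'_m=0$, and so $x'=\lambda'\mathbf 1=0$. Hence $\lambda$ is positive on all nonzero nonnegative solutions, and by symmetry so is $\lambda'$. In particular $F^*$ is bounded.

Interchanging primed and unprimed letters preserves (5) and interchanges $X^*$ and $Y^*$. By Lemma 2, this *mirror map* preserves the feasible bases of $F^*$, their nondegeneracy, and the supports of feasible solutions.

By Cramer's rule, we can compute $\gamma>0$ such that $|y|\ge\gamma$ at every vertex of $F$ other than $X$. We can also compute an upper bound $H$ for $x_m$ on $F$ and for the absolute values of the entries of $B^{-1}$. Choose $\kappa$ with $\kappa\gamma>2H^2/\kappa$. Then (6) shows:

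> (∗) If $(x,y)$ is feasible for $F$, $|y|\ge\gamma$, $y'\ge0$ and $\kappa|y'|=x_m$, then every $x'_j$ is positive.

(a) The first $m-1$ reductions of $F$ are also reductions of $F^*$ at the $Y^*$ end. To see (R1), adjoin $x'_1,\dots,x'_{m-1}$ to each basis; their value is $\kappa|y|>0$. Condition (R2) holds because the $(x,y)$ part of a feasible solution of $F^*$ is feasible for $F$.

The mirror images of these steps are $m-1$ reductions at the $X^*$ end. They use different variables, and enlarging $E$ cannot destroy (R2), so they may be performed next.

The two bases now differ by one exchange. A solution violating (R2) for this exchange would be supported on their intersection, contradicting their nondegeneracy. So the last reduction is also possible.

(b) We show inductively that every basis on a direct sequence from $Y^*$ consists of $x'_1,\dots,x'_{m-1}$ and a basis $\beta$ on a direct sequence of $F$ of the same length. Here $x_m$, if it lies in $\beta$, is represented by a single $y'_i$. Such a basis is nondegenerate by (∗).

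If a second $y'$ variable enters, $(x,y)$ stays fixed. By (∗), $y'_i$ leaves, so the pivot is not direct.

In every other case $(x,y)$ moves along an edge of $F$. Both ends of this edge have at most $L+1<m$ positive $x$ variables, so $|y|\ge\gamma$ along it. By (∗), no $x'_j$ leaves. The pivot thus corresponds to a pivot of $F$, and one is direct exactly when the other is.

Hence $F^*$ is $L$-blocked at $Y^*$, and by the mirror map it is $L$-blocked at $X^*$. ∎

**THEOREM 8:** Given positive integers $a_1,\dots,a_N,T$, one can construct in polynomial time a nondegenerate system

$$Y\ge0,\quad X\ge0,\qquad IY+\bar BX=\mathbf 1 \tag{7}$$

of rank $m=2N+169$, in which $\bar B$ is nonsingular, has positive entries, and has rows summing to one. Let $k$ be the largest number of the $a_v$ whose sum is at most $T$.

(a) If some of the $a_v$ sum to $T$, then (7) is fully reducible.

(b) Otherwise, every direct sequence from $Y$ or from $X$ has at most $k+21$ pivots. In particular, (7) lacks the $m$-step property and admits at most $2k+42$ successive reductions.

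*Proof:* Apply Lemma 7 to the system of Lemma 6, noting that $k+21\le N+83$. Make the result nondegenerate by Lemma 1. Change units so that the right side and the basic solution for $X$ are both $\mathbf 1$, and call the resulting matrix $B$.

Let $J$ be the matrix of ones, and choose $G>0$ so that $B+GJ$ has positive entries. Apply Lemma 2 with $\varphi=\lambda+G|X|$ and rescale $X$. This gives (7) with $\bar B=(B+GJ)/(1+Gm)$. ∎

## IV. The Lower Bounds

The system (7) has the same normal form as Wollmer's example. Its feasible set is a simple $m$-polytope with $2m$ facets. A path is *nonrevisiting* if it never returns to a facet it has left. Each facet contains exactly one of the vertices $X$ and $Y$, so the nonrevisiting paths from $Y$ to $X$ are exactly the direct sequences of $m$ pivots.

**COROLLARY 9:** Each of the following questions is NP-complete:

(a) whether a system (1) has the $m$-step property;

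(b) whether a system (1) is fully reducible;

(c) whether two given vertices of a simple polytope, described by inequalities, are joined by a nonrevisiting path.

Moreover, among nondegenerate systems (7), it is NP-hard to distinguish those that are fully reducible from those that lack the $m$-step property.

*Proof:* Subset sum is NP-complete, so Theorem 8 gives the hardness statements. A list of pivots is a certificate in each case. Condition (R2) can be checked by linear programming, and a nonrevisiting path has fewer edges than the polytope has facets. ∎

For sharper bounds we use the problem $k$-SUM. Given $N$ integers $z_v\in[0,U]$ and a target $z\in[0,kU]$, it asks whether exactly $k$ of the integers sum to $z$. Two facts about it are needed.

- It is W[1]-hard with parameter $k$ [8; 1, Theorem 1.2].
- Under ETH there is a $c_0>0$ such that, for every sufficiently large fixed $k$, it cannot be solved in time $O(N^{c_0k})$, even for integers of $O(k\log N)$ bits [12].

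**COROLLARY 10:** Consider algorithms that receive a nondegenerate, fully reducible system (7), of encoding length $\ell$, and return a direct sequence from either end. For each $L\le m$, a sequence of $L$ pivots can be found in time $m^L\ell^{O(1)}$. On the other hand:

(a) Unless P = NP, no polynomial-time algorithm always returns at least $m^\varepsilon$ pivots, for any fixed $\varepsilon>0$.

(b) Unless FPT = W[1], no polynomial-time algorithm always returns at least $g(m)$ pivots, for any computable, nondecreasing, unbounded function $g$.

(c) Under ETH there is a $c>0$ such that, for every sufficiently large fixed $L$, no algorithm running in time $O(\ell^{cL})$ always returns $L$ pivots when $m\ge L$.

*Proof:* In a nondegenerate system, a sequence of pivots is determined by its entering variables. Trying all choices gives the upper bound.

Suppose an algorithm is guaranteed to return at least $k+22$ pivots when the system of Theorem 8 is fully reducible. Run it on that system, stop it at its time bound, and check its output. It produces $k+22$ valid direct pivots exactly when the subset-sum problem has a solution.

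Appending numbers equal to $T+1$ increases $m$ without changing $k$ or the answer. For (a), append polynomially many, so that $m^\varepsilon\ge k+22$.

For (b) and (c), start from an instance of $k$-SUM with $k\le N$, and put

$$W=kU+1,\qquad a_v=W+z_v,\qquad T=kW+z.$$

Any $k+1$ of the $a_v$ sum to more than $T$, and any $k-1$ of them sum to less than $T$. So the answer is preserved, and at most $k$ of the numbers fit under $T$.

For (b), append numbers until $g(m)\ge k+22$. The number required is bounded by a computable function of $k$, so we obtain a fixed-parameter algorithm for $k$-SUM.

For (c), take $L=k+22$. For fixed $k$ we have $\ell=O(N^C)$, where $C$ is an absolute constant. An algorithm as in (c) would solve $k$-SUM in time $O(N^{Cc(k+22)}+N^{C'})$, with $C'$ another absolute constant. This contradicts ETH when $c<c_0/(2C)$ and $k$ is large. ∎

Any $2L$ reductions include at least $L$ direct pivots at one end. The same lower bounds therefore apply to carrying out Dantzig's induction itself, with any rule for choosing among his pairs of variables.
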